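# Inductive Inference of Bounded Context-Free Grammars Requires Overgeneralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset principle asks a learner who sees only positive examples never to guess a proper superset of the target language. Here it is shown that no algorithm can obey this principle for context-free grammars. For every $k$, the languages of context-free grammars with at most $k$ rules and no empty productions are known to be learnable. We prove that, for all sufficiently large $k$, every learning algorithm for them that guesses context-free grammars, of whatever size, overgeneralizes. The same holds for $k$-valued categorial grammars. The number of overgeneralizations grows at least linearly with the number of rules, and neither randomization nor a membership test for the target removes them. An oracle removes them if and only if it computes a complete consistent extension of Peano arithmetic. For regular grammars and for context-sensitive grammars, the corresponding problem has a conservative solution.

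## 1 Introduction

In the model of Gold (1967), a learner reads an enumeration of an unknown language and proposes grammars as it goes. It succeeds if it eventually settles on a correct one. One kind of error is special in this model: if the learner proposes a proper superset of the target, no example will ever contradict it. Berwick (1985) proposed that language acquisition is organized so that this error never occurs. The proposal is known as the *subset principle*.

Angluin (1980) studied *conservative* learners, which give up a guess only when an example refutes it, and which therefore cannot afford to overgeneralize. She constructed a learnable family with no conservative learner. Kapur & Bilardi (1989) characterized conservative learnability in terms of the computation of least upper bounds, that is, of minimal languages containing a sample. Lange & Zeugmann (1993) showed that a larger space of guesses can help a conservative learner, although it does not always suffice. (See Lange, Zeugmann & Zilles (2008) for a survey.)

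In the separating examples of those papers, a machine computation determines which languages belong to the family. The examples do not tell us whether the subset principle can be followed for the grammars that motivated it. Shinohara (1991) proved that a bound on the number of rules makes context-free, and even context-sensitive, grammars learnable from positive data. Kanazawa (1996) proved the same for categorial grammars with a bounded number of types per letter. Both kinds of family have finite elasticity (Wright, 1989), and Kapur & Bilardi observed that under finite elasticity any computable least upper bound function yields a conservative learner. Thus the data always contain enough information to avoid overgeneralization. The question is whether an algorithm can use it.

We show that it cannot. There is a $k$ such that **every algorithm that learns the $k$-rule context-free languages, and states its guesses as context-free grammars, sometimes guesses a proper superset of the target**. The guesses may have any number of rules. The learner may abstain, may contradict the data, and may use any amount of time. We know of no earlier result of this kind for Shinohara's or Kanazawa's families, even with the guesses confined to the family.

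The undecidability of context-free inclusion does not give this result. A learner need not compare given grammars, since it can write its own. It can even turn undecidability to its advantage. The invalid computations of a machine form a context-free language (Hartmanis, 1967), so a grammar for $\Sigma^*$ can be made to lose one long string if some search succeeds. A learner might use this to spoil a guess exactly when the guess would have been too large. We therefore need targets that encode an undecidable problem, but for which *every* correct grammar can be verified to generate the whole target.

The closest language-theoretic precedent is due to Hopcroft (1969), who found unbounded context-free languages with which equality is decidable. Recently, Arenas, Barceló, Cofré & Kozachinskiy (2025) showed that no computable bound exists on the number of examples needed for uniform generation from a pair of context-free languages. Their result concerns the amount of data rather than the guesses. Our construction borrows the coding of registers by prime exponents from Minsky (1967). The idea of a cycle of inequalities that can hold only with equality is familiar from lossy counter machines (Mayr, 2003).

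In Section 3 we construct the targets. In Section 4 we analyze an arbitrary grammar for one of them. In Section 5 we show that such a grammar can be verified, and that it reveals one bit about a computation. The results on overgeneralization follow in Section 6. In Section 7 we determine which oracles permit conservative learning, and we treat the neighboring levels of the Chomsky hierarchy.

## 2 Background

Let $\Sigma$ be a finite alphabet with at least two letters. A *presentation* of a nonempty language $L$ is an infinite sequence of strings whose range is $L$. A *guessing algorithm* reads a presentation and, after each string, outputs a grammar or abstains. It *learns* a family $F$ if, on every presentation of every $L\in F$, it makes at least one guess and, from some guess on, its guesses are one fixed grammar for $L$. It *overgeneralizes* if, on some presentation of some $L\in F$, it outputs a grammar $G$ with $L(G)\supsetneq L$.

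An algorithm is *responsive* if it never abstains, and *consistent* if each guess contains the data read so far. It is *conservative* if it keeps a guess as long as that guess contains the data. Following Kapur & Bilardi (1989), we abbreviate the three properties together by RCC. A conservative learner for $F$ never overgeneralizes.

Let $\mathrm{CF}_k$ be the family of nonempty languages generated by context-free grammars with at most $k$ rules, none having an empty right side. The lengths of the rules are not bounded. Define $\mathrm{REG}_k$ and $\mathrm{CS}_k$ likewise for right-linear and for context-sensitive grammars.

**Theorem 1.** (Shinohara (1991)) The family $\mathrm{CS}_k$, and hence each of $\mathrm{CF}_k$ and $\mathrm{REG}_k$, has finite elasticity. That is, there are no infinite sequences of strings $s_0,s_1,\ldots$ and members $L_1,L_2,\ldots$ with $\{s_0,\ldots,s_{n-1}\}\subseteq L_n$ and $s_n\notin L_n$ for all $n$. Each of these families is learnable with its own grammars as guesses.

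We use the standard normal forms and effective closure properties of context-free languages (Hopcroft & Ullman, 1979), and three further facts.

*Ogden's lemma* (Ogden, 1968). A *pump* in a derivation tree is a pair of nodes, one above the other, with the same nonterminal $A$. It corresponds to a derivation $A\Rightarrow^+ wAw'$, and $w,w'$ are its *parts*. For every context-free grammar there is a $K$ with the following property. If a factor of length at least $K$ of a generated string is marked, then some derivation tree of that string has a pump whose parts contain at most $K$ marked letters, with one part nonempty and entirely marked.

*Parikh's theorem* (Parikh, 1966). The set of letter-count vectors of a context-free language is effectively semilinear, and so definable in Presburger arithmetic. Applying this to a finite-state image of the sentential forms of a grammar, we see that every set
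$$\{(n_1,\ldots,n_m):\gamma\Rightarrow^* w_0a_1^{n_1}w_1\cdots a_m^{n_m}w_m\}$$
is effectively Presburger definable. Here $\gamma$ and the $w_j$ may contain nonterminals.

*Register machines* (Minsky, 1967). We regard a register machine as a finite directed graph with a start node and a halting node that has no outgoing edge. Each edge increments a register, decrements it, or tests it for zero. By a *path* we mean a walk from the start node to the halting node. A path is *executable on $e$* if, starting with $e$ in the first register and zero in the others, no register becomes negative and every zero test is met. For every recursively enumerable set $A$, some machine has a path executable on $e$ exactly when $e\in A$.

## 3 The Target Languages

Let $\varphi_0,\varphi_1,\ldots$ be a standard numbering of the partial recursive functions. For $i\in\{0,1\}$ let
$$A_i=\{e:\varphi_e(e)=i\},$$
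and fix a register machine $R_i$ for $A_i$. We take the two edge sets to be disjoint. We also assume that every path begins by incrementing and then decrementing the first register.

Assign distinct odd primes $p_1=3,p_2,\ldots$ to the register numbers, and let $\Pi$ be their product. Fix a power of two $\omega\ge 2\max_j p_j$. The *multiplier* of an edge acting on register $j$ is $p_j/\omega$ for an increment, $1/p_j$ for a decrement, and $1/2$ for a zero test. All multipliers lie in $(0,1/2]$.

**Definition 1.** A *frame* is a string $\rho_0^{\rm rev}\,\alpha\,\beta\,\rho_1$, where $\rho_i$ is a path of $R_i$ and $\alpha,\beta$ are new letters. Its positions are *cells* and its letters are *labels*. *Wing 1* consists of the cells of $\alpha\beta\rho_1$, numbered from left to right. *Wing 0* consists of the cells of $\rho_0^{\rm rev}\alpha\beta$, numbered from right to left. The wings share the two cells labelled $\alpha$ and $\beta$. □

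Let $n$ be a vector with one entry per cell. Consider wing $i$, with its own numbering $1,\ldots,\tau$, and note that $\tau\ge4$. For $s\ge3$ let $\theta_s$ be the multiplier of the label of cell $s$. Put $\kappa_0=1/2$ and $\kappa_1=2$, and define
$$F_2=n_2-\kappa_i n_1,\qquad F_s=(n_s-n_{s-1})+\theta_s(n_{s-1}-n_{s-2})\quad(3\le s\le\tau),$$
with $F_s=0$ for $s>\tau$.

**Definition 2.** The *forms* of the wing are the linear functions
$$\ell_1=-2F_2-F_3,\qquad \ell_v=2F_v-F_{v+1}-F_{v+2}\quad(2\le v\le\tau).$$
The *center* of $\ell_v$ is $v$. Its *sources* are the cells $u$ of the wing with $0<|u-v|\le2$. Its *support* consists of its center and its sources. A vector $n$ *violates* a form $\ell$ if $\ell(n)>0$. The violation is *$N$-large* if $n_u\ge N$ for some source $u$ of $\ell$. □

**Proposition 1.** For every frame the following hold.

(a) Each form has a positive coefficient at its center, negative coefficients at its sources, and zero coefficients elsewhere.

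(b) There is a vector $h$ with entries in $[1,2]$, equal to 1 at $\alpha$ and to 2 at $\beta$, at which all forms of both wings vanish.

(c) If $n$ violates no form of a wing, then all the $F_s$ of that wing vanish at $n$.

*Proof.* (a) The coefficients of $\ell_1$ at cells $1,2,3$ are $2\kappa_i+\theta_3$, $-1-\theta_3$ and $-1$. For $v\ge2$, the coefficients of $\ell_v$, at those cells that exist, are as follows.

- At $v-2$ the coefficient is $-2\theta_v$.
- At $v-1$ it is at most $-2(1-\theta_v)+1/2$ if $v\ge3$, and at most $-2\kappa_i+1/2$ if $v=2$.
- At $v$ it is at least 2.
- At $v+1$ it is $-\theta_{v+2}$, or $-1$ if $v+1=\tau$.
- At $v+2$ it is $-1$.

(b) The two prescribed entries make $F_2$ vanish in both wings. For $s\ge3$ put $h_s=(1-\theta_s)h_{s-1}+\theta_sh_{s-2}$. This makes $F_s$ vanish, and it is a convex combination of earlier entries.

(c) The forms of a wing sum to zero identically. If none is positive at $n$, all are zero there. The equations for $v=\tau,\tau-1,\ldots,2$ then give $F_\tau=F_{\tau-1}=\cdots=F_2=0$. □

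The coefficients of a form are determined by its wing, the labels of its support, and the position of its center. (The last edge of a path can be recognized from its label.) We multiply all forms by one positive integer so that their coefficients become integers. Let $C$ bound the absolute values of these integers.

An integer vector $n$ *passes the tests* of a wing if $p_j\nmid n_s-n_{s-1}$ whenever cell $s$ of that wing is labelled by a zero test on register $j$. These conditions do not involve the shared cells.

**Proposition 2.** (a) Suppose that $e\notin A_i$, that $n$ passes the tests of wing $i$, and that its entry at $\alpha$ belongs to $3^e(1+\Pi\mathbb N)$. Then $n$ violates a form of wing $i$.

(b) If $e\in A_i$, there is a path $\rho_i$ such that, for all large $m$, the restriction of $3^e2^mh$ to wing $i$ is an integer vector that passes the tests.

*Proof.* Put $D_s=n_s-n_{s-1}$. If all $F_s$ vanish, then $|D_2|$ is the entry at $\alpha$ and $D_s=-\theta_sD_{s-1}$. Hence the exponent of $p_j$ in $D_s$ follows register $j$ along the path, starting from input $e$.

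For (a), if no form were violated, this would apply by Proposition 1(c). The exponents would be nonnegative because the $D_s$ are integers, and the zero tests would be met. The path would be executable on $e$, a contradiction.

For (b), take an executable path. The exponents of the odd primes are then nonnegative and the tests are passed. The exponent of 2 stays nonnegative when $m$ is large. □

The next property is the reason for our choice of forms. If all violations have small sources, then the whole vector is small, apart from isolated entries.

**Proposition 3.** Consider the forms of one wing, or of both wings. Suppose that a nonnegative vector $n$ violates at least one of them, and that none of these violations is $N$-large. Then each of these forms has its center entry below $4N$, or all of its source entries below $N$.

*Proof.* Fix a wing under consideration. Call a cell *isolated* if all sources of its form have entries below $N$. We claim that if some entry of the wing is below $N'$, where $N'\ge N$, then every cell that is not isolated has its entry below $2N'$.

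Let $\lambda$ be the maximum of $n_v/h_v$ over the cells that are not isolated, and suppose that $\lambda\ge N'$. Let $v$ attain the maximum. Then $n_v\ge N$. Since $v$ is a source for each of its own sources, none of these is isolated. Thus $n-\lambda h$ is zero at $v$ and nonpositive at the sources of $\ell_v$. Since $v$ is not isolated and no violation is $N$-large,
$$\ell_v(n-\lambda h)=\ell_v(n)\le0.$$
By Proposition 1(a), all the sources attain the maximum too. Repeating the argument, all cells of the wing attain it. Then all entries are at least $N'$, a contradiction. So $\lambda<N'$, and the claim follows from $h\le2$.

Apply the claim with $N'=N$ to a wing with a violated form. At least one shared cell now has its entry below $2N$, since if one of them is isolated, the entry of the other is below $N$. If the other wing is under consideration, apply the claim to it with $N'=2N$. □

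We now turn vectors into strings. From here on, the cells of a frame $\sigma_1\cdots\sigma_t$ are numbered from left to right.

**Definition 3.** A *head* is a string $z=0^{b_0}1^{b_1}2^{b_2}$. Let $Z_0$ be the set of heads with $b_1>b_0$, let $Z_1$ be the set with $b_1>b_2$, and let $\Delta$ be the set of heads in neither. A *body* is a string
$$a^{x_1}\sigma_1\cdots a^{x_t}\sigma_t\ \diamond\ \#a^{y_t}\cdots\#a^{y_1},$$
where $\sigma_1\cdots\sigma_t$ is a frame and $x,y\in\mathbb N^t$. A *sentence* is a head followed by a body. The $2t+3$ displayed powers of letters are its *blocks*.

A body or sentence is *exact* if $x=y$. We then say that it violates the forms that $x$ violates. The forms of wing $i$ are *active* in a sentence if its head lies in $Z_i$. A sentence *fits* a form $\ell$ if $x$ and $y$ agree outside the support of $\ell$ and
$$\ell(x)=\ell(y)>0.$$
Thus an exact sentence fits precisely the forms that it violates. □

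**Definition 4.** Let $B$ be the set of sentences that fit an active form. Let $P_e$ be the set of exact bodies that pass the tests of both wings and whose entry at $\alpha$ lies in $3^e(1+\Pi\mathbb N)$. Define
$$L_e=B\cup\Delta P_e.\qquad\square$$

The languages $L_e$ are infinite, and membership in them is decidable uniformly in $e$.

**Proposition 4.** There are two context-free languages such that every $L_e$ is the image of one of them under a nonerasing homomorphism. In particular, there is a constant $k_0$ such that every $L_e$ has a context-free grammar with at most $k_0$ rules and no empty right sides.

*Proof.* A pushdown automaton accepts $B$ as follows. It checks the frame in its finite control. It guesses $i$ and verifies that the head is in $Z_i$. It then stores the left half of the body on the stack, except for the support of a guessed form $\ell$ of wing $i$. For that portion it computes $\ell(x)$ as a signed unary number on top of the stack, checks that it is positive, and covers it with a marker. After $\diamond$ it matches the stored blocks. When it reaches the support, it subtracts $\ell(y)$ from the stored number and checks for zero.

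Let $P$ be defined like $P_0$, except that both blocks of the cell $\alpha$ are written with a new letter $\bar a$. The tests are congruence conditions, so $P$ is context-free. The homomorphism that maps $\bar a$ to $a^{3^e}$ and fixes the other letters takes $P$ to $P_e$.

Let $M_i$ be the set of heads outside $Z_{1-i}$. It is context-free, and $\Delta\subseteq M_i\subseteq\Delta\cup Z_i$. If $e\notin A_i$, then $Z_iP_e\subseteq B$ by Proposition 2(a), and therefore
$$L_e=B\cup M_iP_e.$$
Since $A_0$ and $A_1$ are disjoint, this holds for at least one $i$. The two languages are $B\cup M_0P$ and $B\cup M_1P$. Applying a homomorphism to the terminals of a grammar does not increase its number of rules. □

## 4 Arbitrary Grammars for the Targets

Throughout this section, $G$ is a grammar for $L_e$ in Chomsky normal form, with no useless nonterminals. We show that, whatever its size, $G$ treats most cells with a bounded amount of memory.

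Call the labels and the letter $\#$ *separators*. The *balance* of a string is its number of labels minus its number of letters $\#$. Sentences have balance zero, so all strings derived from a given nonterminal have the same balance. Let $D$ bound the absolute values of these balances.

A pump is *plain* if its parts contain no separator. No part of any pump contains $\diamond$, and the balances of its two parts sum to zero. Hence *a pump is plain as soon as one of its parts has no separator*. Each nonempty part of a plain pump lies within one block, since repeating it must give a sentence. Inserting $m$ further copies of a plain pump preserves the frame. It changes $(x,y)$ to $(x+m\pi,\,y+m\pi')$ for certain nonnegative vectors $\pi,\pi'$, and it may change the head.

**Definition 5.** For $0\le c\le t$, the *inner factor* of a sentence at the *cut* $c$ is
$$a^{x_{c+1}}\sigma_{c+1}\cdots a^{x_t}\sigma_t\diamond\#a^{y_t}\cdots\#a^{y_{c+1}}.$$
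The cut *splits* a set of cells if the set has a member at most $c$ and a member greater than $c$. Given a derivation tree, the *state* at the cut is the sequence of nonterminals at the roots of the maximal subtrees whose yields lie in the inner factor. A plain pump *crosses* the cut if one part is nonempty and lies in the inner factor, while the other is empty or lies outside it. □

**Proposition 5.** Consider a plain pump in a derivation tree of a sentence $w$.

(a) If $w$ is not exact, or if $\pi\ne\pi'$, then some form $\ell$ is active in, and fitted by, infinitely many of the pumped sentences. For such a form, $x-y$ and $\pi-\pi'$ vanish outside its support, and
$$\ell(x)=\ell(y),\qquad \ell(\pi)=\ell(\pi')\ge0.$$

(b) If the pump crosses a cut, then $w$ fits an active form whose support is split by the cut. Moreover, a nonempty part of the pump lies in a block of a source of that form.

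*Proof.* (a) At most one of the pumped sentences is exact. The others belong to $B$, and the frame has finitely many forms, so $\ell$ exists. The equalities that express fitting are affine in $m$ and hold for infinitely many $m$, so they hold identically. Finally, $\ell(x)+m\ell(\pi)>0$ for infinitely many $m$, so $\ell(\pi)\ge0$.

(b) The pump changes one block of a cell beyond the cut, and at most one block of a cell before it. So $\pi\neq\pi'$. With $\ell$ as in (a), every changed cell belongs to the support.

If only one cell changed, exactly one of $\ell(\pi)$ and $\ell(\pi')$ would be zero. So two different cells change, and the head does not. In particular, $\ell$ is active in $w$ and its support is split by the cut.

If the two blocks were on opposite sides of $\diamond$, both $\ell(\pi)$ and $\ell(\pi')$ would be nonzero, hence positive. Both cells would then be the center, which is impossible. The blocks are therefore on the same side, and $\ell(\pi)=\ell(\pi')=0$. It follows that one cell is the center and the other is a source. It also follows that $\ell(x)=\ell(x+m\pi)$ for all $m$, so $\ell(x)>0$. □

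Let $E$ be $2(D+1)$ times the number of nonterminals of $G$.

**Proposition 6.** If the state at a cut has length greater than $Ej$, where $j\ge1$, then the cut is crossed by $j$ pumps whose parts are pairwise disjoint.

*Proof.* The parent of each subtree in the state has a yield that extends beyond the inner factor on exactly one side. More than $Ej/2$ of these parents extend on the same side, say the left. They are distinct and lie on one branch of the tree.

The yield of each consists of an outer portion followed by a prefix of the inner factor. Such a prefix has nonnegative balance, so the outer portion has at most $D$ separators. Hence $j+1$ of the parents have the same nonterminal and the same number of separators in the outer portion.

Consecutive ones among them form $j$ pumps with disjoint parts. In each, the left part lies outside the inner factor and has no separator, so the pump is plain. The right part lies inside, and it is nonempty because it includes the yield of the right child of the upper node.

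The argument for the right side is symmetric, since suffixes of the inner factor have nonpositive balance. □

A *piece* is a group of at most nine consecutive cells, given with their labels and their entries in $x$ and $y$. A *divided sentence* is a head followed by a sequence of pieces that make up a body. To divide a sentence *at* a cell $v$, we put the cells at distance at most four from $v$ into one piece $J(v)$, and each other cell into a piece of its own. Notice that every support containing $v$ is contained in $J(v)$.

**Definition 6.** The set $T_{e,N}$ consists of the following divided sentences:

(1) each sentence of $L_e$ that is not exact, divided at any cell $v$ with $x_v\ne y_v$;

(2) each exact sentence with an $N$-large violation of an active form, divided at the center of any such form;

(3) each remaining exact sentence of $L_e$, divided into single cells. □

For every $N$, every sentence of $L_e$ occurs in $T_{e,N}$ with some division.

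**Proposition 7.** There are $N$ and $H$ such that every member of $T_{e,N}$ has a derivation tree whose states have length at most $H$ at all cuts that split no piece.

*Proof.* Let $K$ be the constant of Ogden's lemma for $G$. Put $N=K+C\cdot K!$ and $H=16NE$.

*Type (1).* Take any derivation tree. Every form fitted by the sentence has $v$ in its support, so that support lies in $J(v)$. By Proposition 5(b), no pump crosses a cut that does not split $J(v)$. By Proposition 6, the states at these cuts have length at most $E$.

*Type (2).* Let $w$ be the sentence and $n$ its vector. Let $\ell$ be the violated form, $v$ its center, and $u$ a source with $n_u\ge N$. We perturb $w$ to a sentence of type (1), and then pump back to $w$.

Let $d$ be the nonnegative integer vector supported on $\{u,v\}$, with coprime entries, such that $\ell(d)=0$. Its entries are at most $C$. Put $x'=n-K!\,d$. Then $x'_u\ge K$ and $\ell(x')=\ell(n)>0$. As the entries of $x'$ at the sources are nonnegative, also $x'_v>0$. Let $w'$ be the sentence with the same head and frame as $w$, and with vectors $(x',n)$. It fits $\ell$, so it belongs to $L_e$. Its two vectors differ precisely at $u$ and $v$.

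Mark the left block of cell $u$ in $w'$. Ogden's lemma gives a derivation tree with a pump that has a nonempty part in this block. The pump is plain, and $1\le\pi_u\le K$. Let $\ell'$ be a form given by Proposition 5(a). Its support contains $u$ and $v$, and $\ell'(d)=0$. So one of $u,v$ is its center and the other is a source.

We claim that the center is $v$. Write $c_v$ and $-c_u$ for the coefficients of $\ell$ at these cells. Since $\ell(h)=0$ and every form has at least two sources, $c_vh_v>c_uh_u$. Together with $c_vd_v=c_ud_u$, this gives
$$d_v/h_v<d_u/h_u.$$
If $u$ were the center of $\ell'$, the same reasoning would give the opposite inequality. This proves the claim.

Now $\ell'(\pi)\ge0$ and $\pi_u>0$ force $\pi_v>0$. A pump changes at most two blocks, so $\pi$ is supported on $\{u,v\}$, $\pi'=0$, and the head is unchanged. Consequently $\ell'(\pi)=0$, and $\pi=qd$ for an integer $q$ with $1\le q\le K$. Inserting $K!/q$ further copies of the pump gives a derivation tree of $w$.

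This insertion replaces one subtree, whose yield lies between the left blocks of $u$ and $v$ inclusive, by another with the same root. It changes no state at a cut that does not split $J(v)$. Those states have length at most $E$, by the argument for type (1) applied to $w'$.

*Type (3).* Take any derivation tree and any cut. By Proposition 5(b), each crossing pump contains a letter from a block of a source of a violated active form whose support is split by the cut. Such a source has its entry below $N$, and is among the four nearest cells on one side of the cut or the other. These blocks contain fewer than $16N$ letters in all. By Proposition 6, the state has length at most $16NE$. □

## 5 Verifying and Reading a Guess

A divided sentence is a word over an infinite alphabet of heads and pieces. We process such words with *symbolic automata* (see D'Antoni & Veanes (2017)). For our purposes, these are finite nondeterministic automata in which each transition carries a *guard*. A guard is a Presburger definable set of heads, or of pieces with a given sequence of labels.

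Finitely many guards partition the alphabet into finitely many Presburger definable classes, and we can decide which classes are empty. Inclusion between symbolic automata therefore reduces effectively to inclusion between ordinary finite automata.

Let $G$ now be an arbitrary grammar in Chomsky normal form, with start symbol $S$. We define an automaton $\mathcal A_H(G)$. Its states are an initial state and the strings of at most $H$ nonterminals.

- On a head $z$, it may move from the initial state to $\gamma$ if $S\Rightarrow^*z\gamma$.
- On a piece, it may move from $\gamma$ to $\gamma'$ if $\gamma\Rightarrow^*f\gamma'f'$. Here $f$ and $f'$ are the strings that the piece contributes to the left and to the right of $\diamond$.
- A state $\gamma$ is accepting if $\gamma\Rightarrow^*\diamond$.

By Parikh's theorem this is a symbolic automaton, computable from $G$ and $H$. If it accepts a divided sentence, then $G$ generates that sentence.

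**Proposition 8.** Given $e,G,N,H$, one can decide whether $\mathcal A_H(G)$ accepts every member of $T_{e,N}$. If it does, then $L_e\subseteq L(G)$. If $L(G)=L_e$, then it does for some $N$ and $H$.

*Proof.* The second assertion holds because every sentence of $L_e$ occurs in $T_{e,N}$. The third follows from Proposition 7, since the states of a derivation tree at the cuts that split no piece form an accepting run. For the first, we construct a symbolic automaton for $T_{e,N}$. It remembers which wings are active, and checks the frame and the shape of the division in its finite control.

For types (1) and (2), it checks that all pieces other than $J(v)$ are exact. What remains is a Presburger condition on $J(v)$, because every relevant support lies in that piece.

For type (3) with head in $\Delta$, it checks membership in $P_e$. This involves exactness, the entry at $\alpha$, and residues modulo $\Pi$.

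An exact sentence with head outside $\Delta$ is of type (3) if and only if it violates an active form and no such violation is $N$-large. By Proposition 3, we may add the following condition without changing the set:

$(*)$ Each active form has its center entry below $4N$, or all of its source entries below $N$.

Replace each entry by its minimum with $4CN$. This does not affect $(*)$ or any comparison with $N$. Under $(*)$, it also does not affect whether an active form is violated. Indeed, if the center entry is below $4N$ and a source entry is at least $4CN$, the form is negative before and after the replacement. If the source entries are below $N$ and the center entry is at least $4CN$, it is positive before and after. Otherwise no entry of the support changes. The automaton can thus check all the conditions by remembering the labels and truncated entries of five consecutive cells. □

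The proof of Proposition 4 offered two ways to generate $\Delta P_e$, each dropping one of the two inequalities that define $\Delta$. We now show that every grammar has to make a choice of this kind.

**Proposition 9.** A context-free set of heads that contains $\Delta$ contains a head that lies in exactly one of $Z_0$ and $Z_1$.

*Proof.* Apply Ogden's lemma to $0^K1^K2^{2K}$, with the middle block marked. The pump adds $m_0,m_1,m_2$ letters to the three blocks, where $1\le m_1\le K$ and $m_0m_2=0$. If $m_0<m_1$, inserting it once gives a head in $Z_0\setminus Z_1$. If $m_0>m_1$, then $m_2=0$, and deleting it gives a head in $Z_0\setminus Z_1$. If $m_0=m_1$, then $m_2=0$, and inserting it sufficiently often gives a head in $Z_1\setminus Z_0$. □

Propositions 2, 8 and 9 lead to the central property of the targets.

**Theorem 2.** There is a partial recursive function $\psi(e,G)$, with values in $\{0,1\}$, such that for every $e$ and every context-free grammar $G$:

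(a) if $L(G)=L_e$, then $\psi(e,G)$ is defined;

(b) if $\psi(e,G)$ is defined, then $L_e\subseteq L(G)$;

(c) if $\psi(e,G)=i$ and $e\in A_i$, then $L(G)\setminus L_e$ is infinite.

*Proof.* Put $G$ into Chomsky normal form, discarding the empty string. Search for $N$ and $H$ such that $\mathcal A=\mathcal A_H(G)$ accepts all of $T_{e,N}$. If the search succeeds, we compute a value as described below. Then (a) and (b) follow from Proposition 8. In the rest of the proof, sentences are exact and are divided into single cells.

Presburger definable subsets of $\mathbb N$ are effectively ultimately periodic. So we can compute a positive multiple $Q$ of $\Pi$ with the following property: two cells with the same label, whose entries are at least $Q$ and congruent modulo $Q$, satisfy the same guards of $\mathcal A$.

For each positive multiple $m$ of $Q!$, let $\xi_m$ be the pair of cells labelled $\alpha,\beta$ with entries $3^e2^m$ and $3^e2^{m+1}$. The numbers $2^m$ are at least $Q$, congruent to one another modulo $Q$, and congruent to 1 modulo $\Pi$. Hence $\mathcal A$ treats all the $\xi_m$ alike. Write $\xi$ for the first of them.

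Let $Y_i$ be the set of possible sequences of unshared cells of wing $i$, with labels and entries, that pass the tests. Then $\eta_0\xi_m\eta_1$ describes a body in $P_e$ whenever $\eta_0\in Y_0$ and $\eta_1\in Y_1$. Give the pair $(\eta_0,\eta_1)$ the *color* $i$ if $\mathcal A$ accepts $z\eta_0\xi\eta_1$ for some $z\in Z_i\setminus Z_{1-i}$.

Every pair has at least one color. Indeed, the set of heads $z$ for which $\mathcal A$ accepts $z\eta_0\xi\eta_1$ is a finite union of context-free sets of the form $\{z:S\Rightarrow^*z\gamma\}$. It contains $\Delta$, since the sentences of $\Delta P_e$ are of type (3). So Proposition 9 applies.

Now decide whether
$$\text{for every }\eta_0\in Y_0\text{ there is an }\eta_1\in Y_1\text{ such that }(\eta_0,\eta_1)\text{ has color }0.$$
When cells are replaced by their finitely many classes, this becomes an inclusion between effectively given regular languages. Output 0 if it holds, and 1 otherwise. In the latter case some $\eta_0$ forms a pair of color 1 with every $\eta_1$. In either case, if the output is $i$, *every member of $Y_i$ belongs to a pair of color $i$*.

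Suppose that the output is $i$ and that $e\in A_i$. For every large multiple $m$ of $Q!$, Proposition 2(b) provides an $\eta_i\in Y_i$ such that all forms of wing $i$ vanish on the entries of $\xi_m$ and $\eta_i$. Complete $\eta_i$ to a pair of color $i$, with head $z$. Then $\mathcal A$ accepts $z\eta_0\xi_m\eta_1$, so $G$ generates this sentence. Its head is outside $\Delta$, so it is not in $\Delta P_e$. Only wing $i$ is active in it, so it is not in $B$. Different values of $m$ give different sentences, and (c) follows. □

## 6 Learning Requires Overgeneralization

Encode the letters used above by distinct strings of one length over $\Sigma$. Proposition 4 remains true for the encoded languages. So does Theorem 2, if we first replace a grammar over $\Sigma$ by a grammar for the inverse image of its language. From now on, $L_e$ denotes the encoded language. Thus $L_e\in\mathrm{CF}_{k_0}$ for every $e$.

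**Theorem 3.** Let $k\ge k_0$. Every algorithm that learns $\mathrm{CF}_k$, and whose guesses are context-free grammars, overgeneralizes. In particular, no family containing $\mathrm{CF}_k$ has a conservative learner that guesses context-free grammars.

*Proof.* Suppose that an algorithm learns all the $L_e$ without overgeneralizing. Given $e$, run it on a presentation of $L_e$ computed from $e$. Evaluate $\psi(e,G)$ in parallel for all of its guesses $G$, and let $f(e)$ be the first value obtained. Some guess is correct, so $f$ is total by Theorem 2(a).

The guess that supplies $f(e)$ contains $L_e$, by Theorem 2(b). It is not a proper superset, so $e\notin A_{f(e)}$ by Theorem 2(c). Hence $f$ is a total recursive function with $f(e)\ne\varphi_e(e)$ for all $e$. This fails when $e$ is an index of $f$. □

The proof uses convergence only to know that a correct grammar appears at some time. It also has a decision procedure for the target at its disposal. Both observations are built into the following quantitative form.

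**Theorem 4.** Let $M$ be a probabilistic algorithm that receives a program deciding membership in a language, and outputs a finite or infinite sequence of context-free grammars. Let $r\ge1$ be an integer, let $\varepsilon>0$ be rational, and put $m=\lceil2r/\varepsilon\rceil$. There are a language $L\in\mathrm{CF}_{m(k_0+1)}$ and a program for $L$ on which the following event has probability at most $\varepsilon$: $M$ outputs a grammar for $L$, and its outputs generate fewer than $r$ different proper supersets of $L$.

*Proof.* We describe a procedure with $m$ stages, in which stage $j$ may choose a bit. By the recursion theorem, the procedure can use indices $e_1,\ldots,e_m$ such that $\varphi_{e_j}(e_j)$ is the bit chosen at stage $j$, and is undefined if none is chosen. Fix distinct strings $w_1,\ldots,w_m$ of equal length, and put
$$L=w_1L_{e_1}\cup\cdots\cup w_mL_{e_m}.$$
Then $L\in\mathrm{CF}_{m(k_0+1)}$, and the procedure has a program for $L$ on which to simulate $M$.

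For a grammar $G$, compute a grammar $G^{(j)}$ for $\{w:w_jw\in L(G)\}$. Call $G$ *verified* if $\psi(e_j,G^{(j)})$ is defined for all $j$. Every grammar for $L$ is verified, and every verified grammar generates all of $L$.

The procedure maintains a finite set $W$ of strings outside $L$, initially empty. It also assigns *marks* to infinite sequences of coin tosses. The number of marks on a sequence always depends on a finite prefix of it.

At stage $j$, call a finite coin string $\zeta$ *exposed* if both of the following hold:

- all extensions of $\zeta$ have fewer than $r$ marks;
- using only the coins $\zeta$, $M$ outputs a verified grammar $G_\zeta$ that generates no member of $W$.

Search for a finite prefix-free set of exposed strings of total probability greater than $\varepsilon$. If one is found, choose a bit $i$ such that its members with $\psi(e_j,G_\zeta^{(j)})=i$ have total probability greater than $\varepsilon/2$. This choice puts $e_j$ into $A_i$. By Theorem 2(c), each of these grammars generates a proper superset of $L$. For each of them, find a string in $L(G_\zeta)\setminus L$, add it to $W$, and give one mark to every extension of $\zeta$. This ends the stage.

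The grammars responsible for different marks on one coin sequence generate different languages, since each later one omits a string recorded for each earlier one. So every sequence in the event of the theorem has fewer than $r$ marks.

Each completed stage raises the expected number of marks by more than $\varepsilon/2$, and no sequence receives more than $r$. Hence some stage never ends. At that stage, the sequences with an exposed prefix have probability at most $\varepsilon$. They include every sequence in the event, because a grammar for $L$ is verified and avoids $W$. □

Taking $\varepsilon=1/2$, we see that every deterministic learner for $\mathrm{CF}_k$ with context-free guesses must, on some presentation, guess at least $\lfloor k/(4k_0+4)\rfloor$ different proper supersets of the target. Theorem 4 also covers random examples. For instance, $M$ can simulate independent draws in which the $n$th string of $L$ has probability $2^{-n}$.

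A classical categorial grammar is *$k$-valued* if it assigns at most $k$ types to each letter. The $k$-valued grammars are learnable from strings (Kanazawa, 1996). Every classical categorial grammar can be converted effectively into a context-free grammar (Bar-Hillel, Gaifman & Shamir, 1960).

**Theorem 5.** For all sufficiently large $k$, every algorithm that learns the $k$-valued categorial languages over $\Sigma$ from strings, and guesses classical categorial or context-free grammars, overgeneralizes.

*Proof.* By the proof of Theorem 3, it suffices to show that all the $L_e$ are $k$-valued for one $k$. Take grammars in Greibach normal form for the two languages of Proposition 4, and apply the homomorphism. The resulting grammar for $L_e$ has a bounded number of rules, each beginning with a terminal. Replace every other occurrence of a terminal $b$ by a nonterminal $X_b$, and add the rules $X_b\to b$.

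Every rule now has the shape $A\to bX_1\cdots X_j$. For this rule, assign to $b$ the type $(\cdots(A/X_j)/\cdots)/X_1$. This is the usual categorial grammar of a grammar in Greibach normal form. It generates $L_e$ and has a bounded number of type assignments. □

## 7 When Conservative Learning Is Possible

Let $F$ be one of $\mathrm{REG}_k$, $\mathrm{CF}_k$ and $\mathrm{CS}_k$. A *sample* is a nonempty finite subset of a member of $F$. The next statement is essentially Proposition 6 of Kapur & Bilardi (1989), with intersections allowed as guesses.

**Proposition 10.** Suppose that, for every sample $U$, the language $f(U)$ is an intersection of one or more members of $F$ that contain $U$, and that it properly contains no such member. Then $F$ is learned in an RCC manner by keeping the current guess while it is consistent, and otherwise guessing $f(U)$ for the data $U$ seen so far.

*Proof.* Each $L\in F$ has a finite subset $T$ such that every member of $F$ containing $T$ contains $L$. Otherwise we could build the sequences excluded by Theorem 1, with all strings taken from $L$. On a presentation of $L$, a wrong guess omits a string of $L$ and is eventually abandoned. Once the data $U$ include $T$, we have $f(U)\supseteq L$, and hence $f(U)=L$. □

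A *candidate* for a sample $U$ is a grammar of the given kind that generates all of $U$, has at most $k$ rules, and has no rule with a side longer than the longest string of $U$. Up to renaming of nonterminals, the candidates form a finite set computable from $U$. Every member of $F$ containing $U$ contains the language of a candidate, obtained by deleting the rules that are too long.

Order languages by declaring $L<L'$ if the first string on which they differ, in length-lexicographic order, belongs to $L'$. A proper subset is smaller in this order. Therefore the least candidate language satisfies the hypothesis of Proposition 10. So does the intersection of all candidate languages.

**Theorem 6.** For every $k$:

(1) $\mathrm{REG}_k$ has an RCC learner that guesses right-linear grammars;

(2) $\mathrm{CS}_k$ has an RCC learner that guesses context-sensitive grammars;

(3) $\mathrm{CF}_k$ has an RCC learner that guesses decision procedures for members of $\mathrm{CF}_k$.

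*Proof.* For (1), the order is decidable for regular languages, so a least candidate can be found. For (2), context-sensitive languages are effectively closed under intersection. For (3), the least candidate language is decidable uniformly in $U$. To obtain the first $n$ bits of its characteristic sequence, compute these bits for every candidate and take the lexicographically least result. □

Thus, of the three levels of the Chomsky hierarchy with decidable membership, only the context-free level forces overgeneralization on a learner whose guesses stay at that level. Part (3) locates the difficulty. A safe context-free *language* can always be found, but a context-free *grammar* for it cannot.

The information missing from the learner can be measured exactly. An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. This is equivalent to computing a function $f:\mathbb N\to\{0,1\}$ with $f(e)\ne\varphi_e(e)$ for all $e$. It is also equivalent to computing a member of every nonempty recursively bounded $\Pi^0_1$ class. Some such oracles are strictly weaker than the halting problem (Jockusch & Soare, 1972).

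**Theorem 7.** Let $k\ge k_0$. The following are equivalent for an oracle $X$.

(1) $X$ has PA degree.

(2) $\mathrm{CF}_k$ has an $X$-computable RCC learner whose guesses are context-free grammars with at most $k$ rules.

(3) $\mathrm{CF}_k$ has an $X$-computable learner that guesses context-free grammars and never overgeneralizes.

*Proof.* That a candidate is not least is witnessed by another candidate and finitely many membership tests. Hence the functions that select a least candidate for each sample form a nonempty recursively bounded $\Pi^0_1$ class. With Proposition 10, this shows that (1) implies (2). Clearly (2) implies (3). Under (3), the proof of Theorem 3 gives an $X$-computable function $f$ with values in $\{0,1\}$ and $f(e)\ne\varphi_e(e)$ for all $e$. So (1) holds. □

We have not tried to minimize $k_0$, which depends on the sizes of the two register machines. We also leave open whether a single value of $k$ forces an unbounded number of overgeneralizations.
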